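# The Critical Evaluation Ratio of Indirect Adaptive Asynchronous Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Gullapalli and Barto (1994) showed that asynchronous value iteration can be run on a model that is still being estimated, and asked about algorithms that interleave asynchronous policy evaluation and policy improvement. We determine how much evaluation such an algorithm needs when its updates are made in random order. With $n$ states, $A$ actions and discount factor $\gamma$, the critical number of evaluations per improvement is

$$\frac{A\ln n}{(1-\gamma)^2},$$

up to factors polylogarithmic in this quantity and under mild conditions on the parameters. Above this ratio the algorithm is stable under arbitrary model errors and converges geometrically on every problem. Below it, a brief error in a single cost can drive the algorithm away from the optimal solution, and keep it away for a stretched-exponential time after the model has become exact. Two actions suffice for this. A safe ratio that does not depend on $n$ also exists, but it is necessarily exponential in $1/(1-\gamma)$.

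# 1 INTRODUCTION

An indirect adaptive method estimates a Markovian Decision Problem (MDP) from experience while a dynamic programming computation runs on the current estimate. Gullapalli and Barto (1994) proved that this is sound for asynchronous value iteration (VI), and left open the case of asynchronous policy iteration (PI). That case differs in an essential way. Asynchronous PI converges under every fair update order if its initial values satisfy a monotonicity condition, but it can cycle otherwise (Williams & Baird, 1993). Any revision of the model can destroy the condition.

One response is to change the updates (Bertsekas & Yu, 2010, 2012). Another is to randomize their order, which gives convergence with probability one but no useful rate (Bertsekas, 2018, Sections 2.5.3 and 2.6.2). A third is to put evaluation and improvement on different time scales. The classical analyses of this approach let the ratio of the two scales tend to infinity (Konda & Borkar, 1999; Bhatnagar, Borkar, & Guin, 2022), and do not say how large a ratio is needed. For synchronous modified PI no separation is needed at all (Scherrer et al., 2015).

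In this paper we find the separation that asynchronous PI needs. We prove upper and lower bounds that nearly agree in the number of states, the number of actions and the horizon simultaneously.

# 2 ASYNCHRONOUS PI WITH AN ESTIMATED MODEL

We consider MDPs with $n$ states, at most $A\ge2$ actions per state, transition probabilities $p^a(i,j)$, and costs $c(i,a)\in[0,1]$ to be minimized. Let $H=1/(1-\gamma)$, let $V^*$ be the optimal value function, and put

$$Q(i,a;V)=c(i,a)+\gamma\sum_j p^a(i,j)V(j).$$

At time $t$ the agent holds an estimated MDP of the same form, which defines $\hat Q_t$. The estimate may depend on the past in any way. It is *$\epsilon$-accurate* if $|\hat Q_t-Q|\le\epsilon$ for all $i$, $a$ and $V\in[0,H]^n$.

The algorithm stores a table $V\in[0,H]^n$ and a policy $\pi$. It uses the two operations of Williams and Baird (1993):

$$\text{evaluate } i:\ \ V(i)\leftarrow \hat Q_t(i,\pi(i);V),\qquad\quad \text{improve } i:\ \ \pi(i)\leftarrow\arg\min_a \hat Q_t(i,a;V).$$

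Ties are broken arbitrarily. Each state is evaluated at the ticks of a Poisson clock of rate $1$ and improved at the ticks of a clock of rate $1/m$. All clocks are independent. Equivalently, each step picks a uniformly random state and improves it with probability $1/(m+1)$, evaluating it otherwise. We call $m\ge1$ the *evaluation ratio*.

# 3 THE CRITICAL EVALUATION RATIO

Our first theorem gives a ratio that is sufficient for every MDP.

**Theorem 1** *Suppose that the estimates are $\epsilon$-accurate at all times and that*

$$m\ \ge\ \min\left\{24AH^2\ln(4n),\ \ 8(4H)^{2H\ln(8A)}\right\}.$$

*Then for any initial values and policy, any state $i$ and any $t\ge0$,*

$$E|V_t(i)-V^*(i)|\le 40\,mAH^2\left(e^{-t/(4mH)}+\epsilon\right).$$

The transient thus shrinks by a constant factor for every $O(H)$ improvements per state, as it does for sweeps of VI. The second theorem shows that a substantially smaller ratio can fail.

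**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\Lambda=\ln(3m)$, and suppose that $Am\ge C$, $\ \ln n\ge C\ln^2(Am)$,*

$$m\le\frac{AH^2\ln n}{C\Lambda^2\ln A}\qquad\text{and}\qquad \Lambda\le\frac{H}{C\ln A}.$$

*Then there is an MDP with these parameters, and there are estimates that are exact except for one cost during $[0,3\ln n]$, for which the following holds. Start the algorithm at $V^*$ and the unique optimal policy. With probability at least $1-3/n$, up to time $\exp(n^{1/(C\ln A)})$,*

*1) $\|V_t-V^*\|_\infty\ge 1/n$ at every $t\ge\ln n$, and*

*2) $\|V_t-V^*\|_\infty\ge1$ at some time in every interval of length $H\ln n$.*

**Proof** See Appendices A.2 and A.3.

Let $L=\ln(AH\ln n)$. When $H$ and $\ln n$ both exceed a large constant times $L^2$, the theorems locate the critical ratio at $AH^2\ln n$ to within a factor $O(L^2\ln A)$. They also describe the limit $n\to\infty$. For fixed $A$ and large $H$, the ratio above which convergence is fast for *every* $n$ lies between $e^{\Omega(H)}$ and $e^{O(H\ln H)}$.

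# 4 DISCUSSION

Convergence with probability one cannot distinguish the two regimes, because it holds in both.

**Proposition** *For every $m$, if the estimates converge to the true MDP with probability one, then $V_t\to V^*$ with probability one.*

**Proof** We adapt the usual argument for randomized PI (Bertsekas, 2018). Take $\delta>0$ with $2\delta$ smaller than every positive gap $Q(i,a;V^*)-V^*(i)$. Eventually the estimates are $\delta/(2H)$-accurate. From then on, both operations preserve the condition that $\|V-V^*\|_\infty\le\delta$ and $\pi$ is optimal. A fixed number of consecutive sweeps, in which each state is improved and at once evaluated, performs VI and so establishes this condition. That pattern of operations occurs infinitely often. $\square$

The size of the critical ratio has an informal explanation. A state can enlarge a rise in cost by switching to a successor that has not yet registered the rise. This use of stale values is in the spirit of the examples of Williams and Baird. A run of $k$ enlargements has probability $m^{-O(k)}$, so runs with $k\approx\ln n/\ln m$ occur somewhere.

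Such a run pays for about $Hk$ steps of discounting. The enlarged error can therefore wait for time $Hk$ and then travel along a path of length $Hk$. Meanwhile the path receives about $(Hk)^2/m$ improvements, each choosing among $A$ actions. If $A(Hk)^2/m$ exceeds $\ln n$, these choices can connect enough states to the rare error for it to reproduce.

This mechanism differs from those behind exponential lower bounds for Howard's PI (Fearnley, 2010; Zhong & Ye, 2026). Those bounds cannot hold at a fixed discount factor (Ye, 2011), whereas Theorem 2 does.

Theorem 2 is a worst-case result, and its constant is very large. We have not closed the logarithmic gaps, and we do not treat $m<1$.

# 5 EXAMPLES

An improvement costs about as much as $A$ evaluations, so natural choices of ratio are $m=A$, which balances the work, and $m=1$. For large $A$, $H$ and $n$, both fall under Theorem 2. With two actions, so does every sufficiently large constant ratio.

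Above the critical ratio, Theorem 1 shows that PI keeps up with maximum-likelihood identification. Suppose that each state-action pair yields one observation per unit time, with observed costs in $[0,1]$. Let $V_t^*$ be the optimal value function of the empirical MDP at time $t$.

**Theorem 3** *If $m$ is as in Theorem 1, $t\ge3$ and $t\ge8mH\ln t$, then for every state $i$,*

$$E|V_t(i)-V_t^*(i)|\le700\,m^2AH^4\,\frac{\ln t}{t}.$$

**Proof** Let $s=t-4mH\ln t$. Relative to the empirical MDP at time $s$, all estimates in $[s,t]$ are $\epsilon$-accurate with $\epsilon=H(t-s+1)/\lfloor s\rfloor\le15mH^2(\ln t)/t$. Apply Theorem 1 to that MDP, conditionally on the past at time $s$, and use $\|V_t^*-V_s^*\|_\infty\le H\epsilon$. $\square$

The error due to incomplete planning is therefore of lower order than the statistical scale $t^{-1/2}$.

# 6 CONCLUSIONS

Asynchronous VI forgets a past model error at a geometric rate. Asynchronous PI in random order is guaranteed to do so once it performs about $AH^2\ln n$ evaluations per improvement, and with substantially fewer it can sustain the error by itself. It remains to find the corresponding ratio when updates follow the agent's trajectory, and when values are moved only part of the way toward their targets.

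# APPENDIX

## A.1 NOTATION

1. $\lambda=1/m$, $\|\cdot\|$ is the max norm, and $x^+$ and $x^-$ are the positive and negative parts of $x$. Processes are right-continuous, and $s-$ is the instant just before $s$.

2. $q_t(i)=Q(i,\pi_t(i);V_t)$, $\ e_t=V_t-V^*$ and $f_t=q_t-V^*$. The positive residual is $\rho_t=(q_t-V_t)^+$, and $\bar\rho(t)=\max_iE\rho_t(i)$. Following one side of the residual is a standard device for modified PI (e.g., Scherrer et al., 2015).

3. $P^*$ is the transition matrix of an optimal policy, and $\bar p$ is that of the uniformly random policy.

4. $\nu=2H\ln(8A)$ and $B=(4H)^\nu$. The hypothesis of Theorem 1 implies $m\ge4\nu$. For nonnegative $Y_j$, $b$ and $b'$,

$$\Big(\gamma\max_a\sum_jp^a(i,j)Y_j+b+b'\Big)^\nu\le\frac18\sum_j\bar p(i,j)Y_j^\nu+Bb^\nu+Bb'^{\,\nu}.\tag{1}$$

To see this, use convexity with weights $1-\frac1{2H},\frac1{4H},\frac1{4H}$. Then use $\gamma\le(1-\frac1{2H})^2$ and $(1-\frac1{2H})^\nu\le\frac1{8A}$, apply Jensen's inequality, and bound the maximum by a sum.

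## A.2 PROOF OF THEOREM 1

**Lemma 1** $\ \bar\rho(t)\le2He^{-t/m}+33H\epsilon$.

**Proof when $m\ge24AH^2\ln(4n)$.** Let $u=\rho+\epsilon$. An improvement of $i$ raises $u(i)$ by at most $2\epsilon$. An evaluation of $j$ raises $V(j)$ by at most $u(j)$. It therefore adds at most $\gamma p^{\pi(i)}(i,j)u(j)$ to $u(i)$ for $i\ne j$, and replaces $u(j)$ by at most $2\epsilon+\gamma p^{\pi(j)}(j,j)u(j)$.

Let $T=6H\ln(4n)$, and let $J_j$ count the improvements of $j$ in $[0,T]$. For $t\le T$, unrolling these rules gives

$$u_t(i)\le\sum\ \prod_{l=1}^N\gamma\, p^{\pi_{s_l}(i_{l-1})}(i_{l-1},i_l)\ \Big(\|u_0\|\,\mathbf 1\{i_N\text{ is not evaluated before }s_N\}+2\epsilon(1+J_{i_N})\Big).$$

The sum is over $N\ge0$, states $i=i_0,\dots,i_N$ and times $t=s_0>\dots>s_N>0$ such that, for $l\ge1$, state $i_l$ is evaluated at $s_l$ and state $i_{l-1}$ is not evaluated in $(s_l,s_{l-1})$.

The policies depend on the clocks, and we remove this dependence. In a given term, the actions of the visited states are determined by $\pi_0$ and by a labeling of their improvements with actions. There are at most $\prod A^{J_j}$ labelings, the product being over distinct visited states. Since $1+J\le2^J$, we may replace the actual labels by an average over independent uniform labels, and drop the factor $1+J_{i_N}$, at the price of a factor $\prod(2A)^{J_j}$.

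Weighting a clock of rate $\lambda$ by $(2A)^{J_j}$ turns it into a clock of rate $2A\lambda$, with total mass

$$\beta=e^{(2A-1)\lambda T}\le e^{1/(2H)}.$$

So, at the price of $\beta^{N+1}$, every term may be computed under one common policy process that is independent of the evaluation clocks.

Now integrate over the evaluation clocks by the Mecke formula for Poisson processes. The intervals $(s_l,s_{l-1})$ are disjoint, so the times receive density $e^{-(t-s_N)}$ whatever the states are. The indicator contributes a further $e^{-s_N}$. For fixed times, the products of transition probabilities sum to one over $i_1,\dots,i_N$. As $\beta<2$ and $1-\gamma\beta\ge1/(3H)$,

$$Eu_t(i)\le\beta\|u_0\|e^{-(1-\gamma\beta)t}+\frac{2\beta\epsilon}{1-\gamma\beta}\le2\|u_0\|e^{-t/(3H)}+12H\epsilon .$$

The same bound holds conditionally from any starting time. Using $E\|\rho_t\|\le n\bar\rho(t)$, we get $\bar\rho(t+T)\le\bar\rho(t)/(8n)+13H\epsilon$. Induction over intervals of length $T$ gives $\bar\rho(t)\le2He^{-t/(6H)}+15H\epsilon$, which suffices.

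**Proof when $m\ge8B$.** Let $\sigma_j(t)$ be the instant just before the last evaluation of $j$ up to $t$, or $0$ if there is none. For $0<s\le t$ put $Y_i(s,t)=(q_t(i)-q_s(i))^+$, and put $Y_i(0,t)=H$. Then $\rho_t(i)\le Y_i(\sigma_i(t),t)+\epsilon$.

For $s>0$, let $r$ be the time of the last improvement of $i$ in $(s,t]$, or $r=s$ if there is none. The action at $i$ is constant after $r$, so

$$Y_i(s,t)\le\gamma\max_a\sum_jp^a(i,j)\,Y_j(\sigma_j(r),\sigma_j(t))+4\epsilon+\mathbf 1\{r>s\}\,Y_i(s,r-).$$

Apply (1) and unroll, starting from $Y_i(\sigma_i(t),t)^\nu$. Each step is either a *move* to a state drawn from $\bar p$, with weight $1/8$, or a *cut* at an improvement, with weight $B$. Each term reached contributes its weight times $(16H\epsilon)^\nu$, unless its left endpoint is $0$. In that case it contributes its weight times $H^\nu$ and is not expanded. The expansion is finite, because each step takes the right endpoint past a tick or to $0$.

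Condition on the evaluation clocks and on a path $i=i_0,i_1,\dots$ of $\bar p$. Put $s_0=\sigma_i(t)$ and $s_N=\sigma_{i_N}(s_{N-1})$. After $N$ moves the left endpoint is at least $s_N$. There are at most $2^{N+J}$ orderings of $N$ moves and $J$ cuts. Each requires $J$ improvements of prescribed states at decreasing times in $(s_N,t]$, which has probability at most $(\lambda(t-s_N))^J/J!$. Hence

$$EY_i(\sigma_i(t),t)^\nu\le\sum_{N\ge0}4^{-N}E\Big[e^{2B\lambda(t-s_N)}\big((16H\epsilon)^\nu+H^\nu\mathbf 1\{s_N=0\}\big)\Big].$$

Here $2B\lambda\le1/4$ and $\mathbf 1\{s_N=0\}\le e^{-t/4}e^{(t-s_N)/4}$. The variable $t-s_N$ is dominated by a sum of $N+1$ independent unit exponentials, so $Ee^{(t-s_N)/2}\le2^{N+1}$. The right side is thus at most $4\big((16H\epsilon)^\nu+H^\nu e^{-t/4}\big)$. Take $\nu$-th roots and use $m\ge4\nu$. $\square$

We now bound the value error. An evaluation of $i$ sets $e(i)$ to at most $f(i)+\epsilon$. An improvement of $i$ sets $f(i)$ to at most $\gamma(P^*e)(i)+2\epsilon$. Evaluations raise $f(i)$ at expected rate at most $\epsilon+\sum_{a,j}p^a(i,j)E\rho(j)$. Let $\mu=1/(4mH)$. By Lemma 1, componentwise,

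$$\frac{d}{dt}Ee\le Ef-Ee+\epsilon,\qquad \frac d{dt}Ef\le\lambda(\gamma P^*Ee-Ef)+2AHe^{-\mu t}+36AH\epsilon .$$

This linear system has nonnegative off-diagonal coefficients, so the comparison principle applies. With $M=mAH^2$, substitution shows that

$$\bar e=4Me^{-\mu t}+(37M+1)\epsilon,\qquad \bar f=4M(1-\mu)e^{-\mu t}+37M\epsilon$$

is a supersolution. Both functions exceed $H$ at time $0$, so $Ee_t(i)\le\bar e$.

Finally, an evaluation of $i$ sets $e^-(i)$ to at most $\gamma\max_a\sum_jp^a(i,j)e^-(j)+\epsilon$. By (1), the vector $\phi=E(e^-)^\nu$ satisfies $\phi'\le-\phi+\frac18\bar p\,\phi+B\epsilon^\nu$. Hence $\phi\le H^\nu e^{-7t/8}+2B\epsilon^\nu$, and $Ee_t^-(i)\le He^{-t/m}+8H\epsilon$. The theorem follows from $|e|=e+2e^-$. $\square$

## A.3 PROOF OF THEOREM 2

The MDP is a long ring around which a wave of error travels. *Detectors* enlarge the error with small probability. *Modules* use greedy improvement to find and pass on an enlarged error. The wave also shuts down the region behind it, which recovers before the wave returns.

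### A.3.1 Parameters

We use costs at most $1/H$, so that all values lie in $[0,1]$, and multiply the costs by $H$ at the end. Let $C_0=e^{20}$ and

$$K=\Big\lfloor\frac{\ln n}{14\ln A}\Big\rfloor,\quad W=A^K,\quad k=\Big\lfloor\frac K{200\Lambda}\Big\rfloor,\quad \ell=\Big\lceil\sqrt{\frac{C_0m}{AK}}\Big\rceil,\quad N=K(\ell+\lceil\ln A\rceil),$$

$$D=2000N,\qquad Z=\lceil e^{K/10}\rceil,\qquad p_0=e^{K/2}/W,\qquad R=\lceil Z/p_0\rceil .$$

We have $K\ge\ln n/(28\ln A)$. By the hypotheses, a large $C$ makes each of $H$, $k$, $K/\ln(3Am)$ and $Hk/N$ as large as we wish. In particular we may assume that

- $\gamma\ge0.9$;
- $m$, $N$ and $\ln n$ are at most $e^{K/100}$;
- $3\ln n\le D\le H\ln n$.

Put $a_0=\theta$ and $a_l=(5/4)^{l-2}\theta$ for $l\ge1$, where $\theta$ is fixed by $\gamma a_k/2=1/H$. Since $k$ and $Hk/N$ are large,

$$\gamma^{503N}a_{k+1}\ge10\,\theta.\tag{2}$$

The small weights are

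$$\eta=\frac{\theta}{Hn^4},\qquad\eta_h=\eta^{2K+2-h}\quad(0\le h\le K+1),\qquad\kappa_h=\frac{\theta\eta_h}{2An}.$$

They satisfy

$$\eta_K\eta_{K+1}=\eta\eta_0,\qquad\eta_0<\eta\theta,\qquad2H\eta_{h-1}<\kappa_h,\qquad A\kappa_h<\gamma\theta\eta_h/n.\tag{3}$$

### A.3.2 The MDP

We write the name of a state for its current value. An action is specified by its value $c+\gamma\sum_jw_jV(j)$, and any probability not assigned goes to a cost-free absorbing state. The first action listed at a state is its *default* and has cost zero. All other actions have positive cost. Thus $V^*=0$, and the default policy is the unique optimal one.

**Detectors.** A detector reads an outside state $x_0$. Its own states and their actions are

$$\begin{aligned}
y_l&:\ \ \gamma x_l &&(0\le l\le k+1),\\
x_{l+1}&:\ \ \gamma\omega_lx_l\quad\text{or}\quad\gamma(\omega_la_l/2+y_l)&&(0\le l\le k),\\
z&:\ \ \gamma\eta_0x_{k+1}\quad\text{or}\quad\gamma(\eta_0a_{k+1}/2+y_{k+1}/2+\eta I).
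\end{aligned}$$

Here $\omega_0=\eta_{K+1}$, $\omega_l=1$ for $l\ge1$, and $I$ is a sum of values defined below. We call $z=x_{k+2}$ the *gate*. It *opens* when it selects its second action. Opening requires $x_{k+1}\ge a_{k+1}/2$, and by (3) it is impossible while $I\ge\theta$.

**Modules.** A module has $W$ detectors. Each gate feeds a *line* of single-action states $d_1,\dots,d_{500N}$, with action values $\gamma z,\gamma d_1,\gamma d_2,\dots$. The last state is the line's *exit*.

The lines are the leaves of a complete $A$-ary tree of height $K$. Children are numbered $0,\dots,A-1$, and leaves are ranked lexicographically. An internal node of height $h$ is a chain of *switches* $v_1,\dots,v_\ell$, whose top $v_1$ is its exit. Action $a\in\{0,\dots,A-1\}$ of $v_i$ has value

$$a\kappa_h+\gamma\Big(\gamma\,\mathrm{succ}_a+\frac{\eta_h}{n}\sum_{a'>a}S_{a'}\Big).\tag{4}$$

The successor $\mathrm{succ}_a$ is the exit of child $a$, except that $\mathrm{succ}_0=v_{i+1}$ when $i<\ell$. The *warning* $S_a$ is the sum, over the subtree of child $a$, of all switches and all line states $d_r$ with $r>N$.

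The module's *output* is a single-action state with action value $\gamma/2$ times the exit of the tree. The gates, lines, switches and output form the module's *body*.

**The ring.** A *stage* has $R$ modules. The detectors of each module are divided as evenly as possible among the $R$ outputs of the preceding stage, which serve as their states $x_0$. A *block* has $W^{10}$ consecutive stages, and ten blocks, numbered modulo 10, form a ring. For a gate in block $b$, the sum $I$ runs over the body of its own module and all states of blocks $b+3$ and $b+4$.

The last stage of block 9 has one extra state $g$, which moves to the absorbing state at no cost. The outputs of that stage have the additional term $\gamma g/2$. The only model error is that the cost at $g$ is estimated as $1/H$ during $[0,3\ln n]$.

Since $R\le W$, a stage has at most $W^3$ states. The total is at most $W^{14}\le n$, and we pad with isolated cost-free states.

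### A.3.3 Undisturbed regions

A body is *at rest* if its actions are default and its values are at most $\eta_0$. A detector is *quiet* if $x_1,\dots,x_{k+1}$ have default actions, $y_0\le2H\eta_K$, and $x_l,y_l\le2H\eta\eta_0$ for $1\le l\le k+1$. A stage is *clean* if its bodies are at rest, its detectors are quiet, and all its values are at most $\eta_0$. A *round* is an interval in which every clock ticks.

The following facts come directly from (3) and the action values. For the stage containing $g$, we use (b) and (c) only when $g=0$.

(a) A quiet detector stays quiet, and its gate cannot open, while $x_0\le2H\eta_K$.

(b) A body at rest stays at rest until one of its gates opens. A clean stage stays clean while the bodies of the preceding stage are at rest.

(c) Suppose that for $4W^3$ consecutive rounds all gates of a block have $I\ge\theta$ and the preceding block is clean. Then the block becomes clean.

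For (c), treat each body in the order gates, lines, switches, output. Each state needs one round to select its default action and one to update its value. Then treat the detectors in the same way.

### A.3.4 Trials

We generate the clocks from a supply of independent Poisson processes, called *tapes*. A tape is started at a stopping time. At each moment it drives at most one clock of its own rate, chosen on the basis of the past, and different tapes drive different clocks. Unclaimed clocks run on independent background processes. By lack of memory, the resulting clocks have the correct joint law.

A *trial* is a rule for attaching a set of tapes, abandoned if it cannot be followed. Its *success* is an event defined on those tapes alone. Successes of different trials are therefore independent, however their states interact.

**Lemma 2** *Suppose a detector is quiet at time $0$ and has $x_0\ge\theta$ during $[0,k+2]$. Suppose also that every value in its sum $I$ is at most $\eta_0$ in this interval, until a gate of its module opens. There is a trial, with success probability at least $e^{-K/10}$, whose success implies that a gate of the module opens by time $k+2$.*

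**Proof** For $l=0,\dots,k+1$, during $[l,l+1]$, tapes drive the clocks of those of $x_l,y_l,x_{l+1},y_{l+1},x_{l+2}$ that belong to the detector. We require exactly three ticks, in this order: improve $x_{l+1}$, evaluate $y_l$, evaluate $x_{l+1}$. The probability is at least

$$(\lambda e^{-10}/6)^{k+2}\ge e^{-12\Lambda(k+2)}\ge e^{-K/10}.$$

The tapes are released as soon as any gate of the module opens.

By induction, at time $l$ we have $x_l\ge a_l$, while $y_l$ still obeys its quiet bound. That bound is below $\omega_la_l/2$, so for $l\le k$ the second action is strictly better. After the two evaluations, $x_1\ge\gamma^2a_0\ge a_1$, and $x_{l+1}\ge(\gamma/2+\gamma^2)a_l\ge a_{l+1}$ for $l\ge1$. For $l=k+1$,

$$y_{k+1}/2+\eta I\le(H+n)\eta\eta_0<\eta_0a_{k+1}/2,$$

so the gate opens. $\square$

The next lemma makes no assumption about the values that a module reads from outside.

**Lemma 3** *Suppose a body is at rest until one of its gates opens at time $0$, and $g=0$ if its output reads $g$. There is a trial of duration at most $D$, with success probability at least $p_0$, whose success implies the following.*

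*1) Throughout the trial, some state of the module has value at least $\theta$.*

*2) The output is at most $2H\eta_K$ until an instant called its arrival. It is then at least $\theta$ for the remaining $k+2$ time units of the trial.*

**Proof** Let $T=100N$. Each step uses its own tapes.

*Step 1: selecting a winner.* Call the detector that opened at time $0$ the *opener*. The *leader* is the highest-ranked detector to have opened so far. Each of these two roles has five tapes during $[0,2]$. They drive the evaluations of $x_{k+1},y_{k+1},z,d_1$ and the improvements of $z$. If one detector holds both roles, it uses the opener's tapes in $[0,1]$ and the leader's in $[1,2]$.

We require that the opener's tapes evaluate $y_{k+1}$ and then $z$ during $[0,1]$, that the leader's do so during $[1,2]$, and that there are no other ticks. This has probability at least $e^{-20}/4$.

The opener's gate then has value at least $\gamma^2a_{k+1}/4\ge a_{k+1}/5\ge\theta$ throughout $[1,2]$, so no gate opens in that interval. Call the leader at time $1$ the *winner*. It has led since it opened, so its five clocks have been controlled since then. At time $2$ its gate is at least $a_{k+1}/5$ and its whole line is at most $\eta_0$.

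The remaining steps keep a value of at least $\theta$ in the body, so no further gate opens. Hence every subtree ranked above the winner keeps all its values at most $\eta_0$.

*Step 2: holding back the other lines.* Place a marker at $d_1$ on each line. A tape drives the evaluations of the state after the marker, and each tick advances the marker. States beyond the marker are at most $\eta_0$. These tapes are released at time $T$, except the winner's, which is released at time $2$.

We require every tape to have fewer than $N$ ticks by time $2$ and fewer than $400N$ by time $T$. By Poisson tail bounds and $N\ge K+\ln W$, this has probability at least $1-2We^{-N}\ge1/2$. Then all switches have default actions and values at most $\eta_0$ up to time $2$. The exits of the other lines are at most $\eta_0$ up to time $T$.

*Step 3: crossing the line.* A *pulse* is a set of consecutive states on a route, initially a single state. A *head* tape drives the evaluations of the next state, which joins the pulse at a tick. A *tail* tape drives those of the rearmost state, which leaves at a tick. The rearmost state also leaves if the length would exceed a cap $w$.

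The length is a simple random walk, held at $w$ and killed at $0$. With $\varphi=\pi/(2w+1)$, the function $\sin(j\varphi)$ is an eigenfunction of this walk with eigenvalue $\cos\varphi$. So the pulse survives $s$ ticks with probability at least

$$\sin\varphi\,\cos^s\varphi,\tag{5}$$

and in that case at least $s/2$ of them are head ticks.

At time $2$, start a pulse at the winner's gate, with $w=500N$. We require that it survive $1000N$ ticks, reach $d_{N+1}$ by time $3N$, and reach the exit during $(T,1000N]$. By (5) and Poisson tail bounds, the probability is at least $1/(1000N)-3e^{-N/2}\ge1/(2000N)$.

A state that joins or stays in the pulse is evaluated only from a successor in the pulse. Each step along the route therefore loses at most a factor $\gamma$ on the line, $\gamma^2$ at a switch, and $\gamma/2$ at the output. By (2), every pulse state, here and in Step 5, has value at least $\theta$.

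*Step 4: aligning the tree.* Any action of a switch of height $h$ has value at most $2\eta_h+\gamma\,\mathrm{succ}$. So the bound $2H\eta_h$ is preserved by evaluation from a successor that obeys it. In particular, all switches obey their bounds up to time $T$.

Consider a chain of height $h$ on the winner's path, and let $a$ be its child on that path. Suppose that this child's exit has stayed at most $2H\eta_{h-1}$.

- If $a=0$, all values in the chain stay at most $2H\eta_{h-1}<\kappa_h$. Every improvement selects action $0$.
- If $a\ge1$, then $S_a\ge\theta$ from time $3N$ on. By (3) and (4), action $a$ has value below $(a+1)\kappa_h$, larger actions cost at least $(a+1)\kappa_h$, and smaller actions have value above $A\kappa_h$. Every improvement after time $3N$ selects $a$.

Call the chain *aligned* if $a=0$ and all its actions are default, or if $a\ge1$ and its topmost non-default switch has action $a$.

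During $[2,T]$, tapes drive the improvements of the $K\ell$ switches on the path. In each chain we require that some switch be improved, and that the topmost such switch be improved at some time in $[3N,T]$. All $K$ chains are then aligned at time $T$. Since $\lambda\ell(T-2)\ge C_0/A$, the probability is at least $[0.97(1-e^{-C_0/A})]^K$.

*Step 5: crossing the tree.* When the exit of the line is reached, start a new pulse there, with $w=10\ell$. Its route enters each chain at the topmost non-default switch, or at $v_\ell$ if $a=0$, and climbs to $v_1$. It ends at the output after at most $K\ell+1$ steps. Up to $11\ell$ *guard* tapes drive the improvements of the pulse states and of the chain containing the next state.

Let $s=2K\ell+2$. Consider the first $s$ ticks of the head tape, the tail tape and all $11\ell$ guard tapes. We require that none be a guard tick, that the pulse survive them, and that they occur within time $s$. The types of the ticks are independent of their times. By (5) and Markov's inequality, the probability is at least

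$$(1+11\lambda\ell/2)^{-s}\cdot\frac{e^{-K/20}}{11\ell}\cdot\frac12\ \ge\ \frac{e^{-17\lambda\ell^2K-K/20}}{22\ell}.$$

We check, by induction on $h$, that the route stays intact. Until the pulse reaches the exit of the child on the path, that exit is at most $2H\eta_{h-1}$. By Step 4 the chain stays aligned, and its entry can only move up. From then on the guards fix its actions. A route state not yet reached is evaluated only from a successor not yet reached, so it stays at most $2H\eta_h$. This completes the induction, and also bounds the output before its arrival.

Finally, a tape drives the evaluations of the output after its arrival. We require no tick for $k+2$ time units. The whole trial lasts at most $1000N+s+k+2\le D$.

*Step 6: the success probability.* The constant factors above, together with $1/(2000N)$, $1/(22\ell)$ and $e^{-k-2}$, have product at least $e^{-K/20}$. The success probability is therefore at least $e^{-K/20}G^K/W$, where

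$$G=0.97\,A(1-e^{-C_0/A})\,e^{-1/20-17\lambda\ell^2}.$$

We have $\lambda\ell^2\le\max\{1/m,\,4C_0/(AK)\}\le\max\{1/m,10^{-3}\}$. If $m\ge1000$, then $A(1-e^{-C_0/A})\ge1.99$ gives $G\ge e^{0.55}$. If $m<1000$, then $Am\ge C$ gives $A\ge C_0$. Hence $A(1-e^{-C_0/A})\ge C_0/2$, and again $G\ge e^{0.55}$. The probability is at least $e^{K/2}/W=p_0$. $\square$

### A.3.5 The wave

Unroll the ring. Number the stages $j=-1,0,1,\dots$ and the blocks $b=-1,0,1,\dots$, so that stage $-1$ contains $g$ and stage $0$ begins block $0$.

Put $t_{-1}=0$. A module of block $b\ge0$ is *triggered* at the first opening of one of its gates after $t_{b-1}$. Let $\tau_j$ be the first trigger time in stage $j$, and let $t_b$ be that time for the first stage of block $b$.

Each trigger starts a trial of Lemma 3. The $R$ sets of tapes belonging to a stage are handed out in the order in which its modules are triggered. Each arrival starts a trial of Lemma 2 in every detector that reads that output and whose module is not yet triggered. Every unrolled stage has fresh tapes.

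Let $\Gamma=W^6$, which exceeds both $(R+1)D$ and $4W^3mZ$. For all blocks $0\le b\le e^{Z/2}+2$ we require the following.

1. Every stage has a successful set of module tapes.
2. Among any $R$ consecutive stages, there is one whose first set is successful.
3. For every module and every output of the preceding stage, some detector joining them has successful tapes.
4. Starting at $t_b$, wait for a tick in the next stage, then for one in the stage after it, and so on. Passing $W^{10}$ stages in this way takes at least time $\Gamma$.
5. Each of the first $4W^3$ intervals of length $mZ$ after $t_b$ is a round.

Requirements 4 and 5 are void if $t_b=\infty$. Each instance of 1 or 2 fails with probability at most $(1-p_0)^R\le e^{-Z}$. The same bound holds for 3, because $\lfloor W/R\rfloor e^{-K/10}\ge Z$. It holds for 4 because a stage ticks at rate at most $2W^3$. Each interval in 5 fails with probability at most $2ne^{-Z}$. The total failure probability is at most $2n^2e^{-Z/2}\le1/n$.

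We also require that $g$ be evaluated by time $\ln n$, and that one fixed output of stage $-1$ be evaluated within a further $\ln n$. This fails with probability at most $2/n$. That output jumps from $0$ to at least $\gamma/(2H)\ge\theta$, and stays at least $\theta$ until time $3\ln n$. We count this jump as an arrival. Let $\alpha_{-1}=\tau_{-1}$ be the time of the first evaluation of $g$, and let $\beta_{-1}=3\ln n$.

Assume all these requirements. For $j\ge0$, let $[\alpha_j,\beta_j]$ be the interval occupied by the earliest successful module trial of stage $j$. We prove by induction on $b\ge0$ that $t_b<\infty$, that blocks $b+1,\dots,b+5$ are clean at $t_b$, and that every stage $j$ before block $b$ satisfies

$$\alpha_j\le\tau_j+RD,\qquad\beta_j\le\alpha_j+D,\qquad\text{all modules of stage }j+1\text{ are triggered by }\beta_j.\tag{6}$$

By fact (b), openings advance through clean stages in order. By requirement 4, they take at least time $\Gamma$ to cross a block. Initially all values are zero, so blocks 3 and 4 stay clean beyond time $3\ln n$. The case $b=0$ then follows from Lemma 2, requirement 3 and $k+2\le\ln n$.

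Assume the claim up to $b$. The same two observations give $t_{b+1}\ge t_b+\Gamma$ and $t_{b+2}\ge t_{b+1}+\Gamma$. They also show that blocks $b+2,\dots,b+5$ are clean on $[t_b,t_{b+1}]$, and blocks $b+3,\dots,b+5$ on $[t_b,t_{b+2}]$. By requirement 5, $g=0$ from $t_1$ on, which is before we next use its block.

*The wave advances.* Take the stages $j$ of block $b$ in order. By (6) for $j-1$, all modules of stage $j$ are triggered by $\beta_{j-1}$. Each is triggered from rest, since block $b$ was clean at $t_{b-1}$. Requirement 1 gives

$$\alpha_j\le\beta_{j-1}\le\alpha_{j-1}+D.\tag{7}$$

By requirement 2, some $j'$ with $j-R\le j'\le j$ has $\alpha_{j'}=\tau_{j'}\le\tau_j$; for small $j$, take $j'=-1$. Hence $\alpha_j\le\tau_j+RD$, and $\beta_j\le t_{b+1}+\Gamma\le t_{b+2}$.

The two blocks read by the gates of stage $j+1$ are therefore clean throughout $[\alpha_j,\beta_j]$. By Lemma 3 and fact (a), the detectors fed by the successful module are quiet until its arrival. Lemma 2 and requirement 3 now give the last part of (6). In particular, $t_{b+1}<\infty$.

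*The region behind the wave recovers.* The first stage under consideration in block $b-1$ has $\alpha_j\le t_b$, and the last stage of block $b$ has $\beta_j\ge t_{b+1}$. By (7), the intervals $[\alpha_j,\beta_j]$ of these two blocks cover $[t_b,t_{b+1}]$. Throughout that period, some state in one of the two blocks has value at least $\theta$.

These are the two blocks read by the gates of block $b+6$. By fact (c) and requirement 5, block $b+6$ becomes clean. By fact (b), it is still clean at $t_{b+1}$. This completes the induction.

The intervals $[\alpha_j,\beta_j]$ thus cover $[\ln n,e^{Z/2}]$, and $\|V_t\|\ge\theta$ on each of them. At each $\alpha_j$ with $j\ge0$ a gate opens, so some value is at least $a_{k+1}/2\ge1/H$. By (7), these times leave no gap longer than $D\le H\ln n$.

Multiply all costs by $H$. Since $H\theta\ge(4/5)^k\ge1/n$ and $Z/2\ge n^{1/(C\ln A)}$, both conclusions of the theorem follow. $\square$
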